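# The Robustness Function of a Random Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *robustness function* of a weighted graph gives, for each budget $b$, the largest increase in the weight of a minimum spanning tree that can be obtained by raising edge weights at total cost $b$. This function is studied for the complete graph on $n$ vertices, with independent weights uniform on $[0,1]$ and unit costs. It is shown to converge in probability to a deterministic function $F_\infty$, with a relative error that vanishes uniformly for $0<b\le n^2/4$.

The derivative of $F_\infty$ is a devil's staircase. The function is continuously differentiable, and it has a linear piece of a given slope in $(0,1]$ if and only if that slope is rational. The linear pieces are dense in the budget axis, but their total length is finite. The first piece is $F_\infty(b)=b$. It ends at $b=\zeta(3)$, and $F_\infty$ leaves it with exponent $4/3$. For large budgets, $F_\infty(b)=2\sqrt b-\zeta(3)$ up to an error exponentially small in $\sqrt b$. Finally, with high probability the robustness function has $(1+o(1))m$ breakpoints, where $m$ is the number of edges.

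## 1 INTRODUCTION

Frederickson and Solis-Oba [8] introduced the robustness function to measure how far the value of an optimization problem can be moved by simultaneous changes in its input. For minimum spanning trees in their continuous model, the function is concave and piecewise linear. Their algorithm *uplift* traces it by repeatedly raising a set of edges of smallest *rate*, the cost per unit of increase in the weight of the tree. The slope of each piece is the inverse of the corresponding rate.

These results tell us how to compute the function for a given graph. In this paper we ask what the function looks like for a typical graph.

The standard typical instance is the complete graph with independent uniform weights. Frieze [9] proved that the weight of its minimum spanning tree converges to $\zeta(3)=1.202\ldots$. We let an adversary inspect the weights and then raise them, and we determine what becomes of Frieze's constant as a function of the adversary's budget.

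The model has no visible arithmetic structure, so one might expect the many short pieces of the robustness function to blend into a strictly concave curve. They do not. At every rational rate of at least 1, the adversary spends an amount of budget that does not vanish as the graph grows.

### 1.1 The Random Model

Let $K_n=(V,E)$ be the complete graph, and let $m=\binom n2$. The weights $w(e)$ are independent and uniform on $[0,1]$, and raising any weight by $\delta$ costs $\delta$. Write $\mathit{mst}(w)$ for the weight of a minimum spanning tree. The robustness function is

$$F_n(b)=\max\Big\{\mathit{mst}(w+x)-\mathit{mst}(w)\ \Big|\ x\ge0,\ \sum_{e\in E}x(e)\le b\Big\}.$$

For $0\le t\le n$, let $G_t$ be the graph formed by the edges of weight at most $t/n$. It is distributed as the binomial random graph $G(n,t/n)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

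### 1.2 Overview of Results

All the results concern the model just described. We show that there is a deterministic function $F_\infty$ such that $F_n(b)/F_\infty(b)\to1$ in probability, uniformly for $0<b\le n^2/4$. For larger budgets, $F_n(b)$ is asymptotic to $2b/n+n/2$ (Theorem 6.1).

Our main result describes the shape of $F_\infty$ (Theorem 5.1). The function has no corners, and the slopes of its linear pieces are exactly the rational numbers in $(0,1]$. It is therefore locally linear on a dense open set of budgets. This set has finite measure, and between any two pieces its complement has positive measure.

We also determine both ends of the curve (Theorems 3.2 and 4.1):

$$\begin{aligned}
F_\infty(b)&=b &&\text{for } 0\le b\le\zeta(3),\\
F_\infty(b)&=b-\Theta\big((b-\zeta(3))^{4/3}\big)&&\text{as } b\downarrow\zeta(3),\\
F_\infty(b)&=2\sqrt b-\zeta(3)+O\big(e^{-\sqrt b/50}\big)&&\text{as } b\to\infty .
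\end{aligned}$$

The last result concerns the number of breakpoints. In [8] it is bounded by $mn$, and the authors report knowing no graph for which it exceeds $m$. We show that for the random complete graph it is $(1+o(1))m$ w.h.p. (Theorem 6.2).

### 1.3 Related Work

Work on the robustness function after [8] has been algorithmic. Jüttner [14] treats it by Lagrangian relaxation, Baïou and Barahona [4] by linear programming, and Aissi et al. [1] study integral increases. Our Lemma 2.1 is a form of the duality used in [4, 14]. It is expressed through Cunningham's optimal attack problem [6].

Three known results on random spanning trees correspond to particular points or tangents of $F_\infty$.

- Frieze's theorem [9] gives the weight of the tree at budget zero.
- Chebolu, Frieze, Melsted and Sorkin [5] showed that the expected Vickrey payment for a random minimum spanning tree is twice its expected weight. This accounts for the range $b\le\zeta(3)$ in which the adversary works at rate 1. What we add there is that the piece also ends at $\zeta(3)$ in the limit, and the exponent $4/3$.
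- Frieze and Johansson [10] studied the lightest union of $k$ edge-disjoint spanning trees. They showed that its expected weight is asymptotic to $k^2$ for large $k$, and tends to $4.1704\ldots$ for $k=2$. Integer values of $k$ give the tangents of slope $1/k$.

We follow Avram and Bertsimas [3] and Frieze and Johansson [10] in integrating a rank deficiency along the random graph process. The robustness function needs all real values of $k$, and the phenomena described here concern the dependence on this real parameter. For packings of trees in an unweighted random graph, see Gao, Pérez-Giménez and Sato [12].

Our main tool is the theory of balanced loads of Hajek [13], together with the theorem of Anantharam and Salez [2] that the distribution of loads in a sparse random graph converges. The construction in Lemma 5.1, which produces rational loads from finite subtrees, is elementary and may be folklore. The converse, Lemma 5.3, is a statement about the whole random graph process.

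### 1.4 Presentation Overview

In Section 2 we express the robustness function through vertex partitions and balanced loads. In Section 3 we construct $F_\infty$. Section 4 treats its first linear piece, and Section 5 all the others. In Section 6 we prove uniform convergence and count the breakpoints. Section 7 contains our conclusions.

## 2 Preliminaries

Consider a graph $H$ on the vertex set $V$. For $S\subseteq V$, let $\mathit{in}(S)$, $\mathit{inc}(S)$ and $\mathit{cut}(S)$ be the numbers of edges with both ends, at least one end, and exactly one end in $S$. For a partition $\mathcal P$ of $V$, let $\mathit{cross}(\mathcal P)$ be the number of edges joining different parts.

### 2.1 A Formula for the Robustness Function

For real $k\ge0$ define

$$\mathit{def}(H,k)=\max_{\mathcal P}\big\{k(|\mathcal P|-1)-\mathit{cross}(\mathcal P)\big\},\qquad W_n(k)=\frac1n\int_0^n \mathit{def}(G_t,k)\,dt .$$

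Both functions are convex, non-decreasing and piecewise linear in $k$, and both vanish at $k=0$.

**Lemma 2.1** *We have $W_n(1)=\mathit{mst}(w)$, and for every $b\ge0$,*

$$F_n(b)=\min_{1\le k\le n/2}\frac{b+W_n(k)}{k}-W_n(1).$$

*Proof.* Let $\mathcal B$ be the convex hull of the incidence vectors of spanning trees. It contains the constant vector $2/n$, and the largest coordinate of any of its points lies in $[2/n,1]$. By the minimax theorem,

$$\mathit{mst}(w)+F_n(b)=\min_{y\in\mathcal B}\big\{w\cdot y+b\max_e y(e)\big\}=\min_{1\le k\le n/2}\frac{b+\min\{w\cdot z\mid z\in k\mathcal B,\ z\le1\}}{k}.$$

It suffices to show that the inner minimum is $W_n(k)$.

By Edmonds' theory of polymatroids [7], the vectors $z\in k\mathcal B$ with $z\le1$ are the bases of the polymatroid with rank function

$$r_k(A)=\min_{A'\subseteq A}\{k\cdot\mathit{rank}(A')+|A-A'|\}.$$

Passing from $A'$ to its components, and from a partition to the edges inside its parts, gives $r_k(E(H))=k(n-1)-\mathit{def}(H,k)$. Hence every base $z$ satisfies

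$$w\cdot z=\frac1n\int_0^n\big(k(n-1)-z(E(G_t))\big)\,dt\ \ge\ W_n(k).$$

The base found by the greedy algorithm has $z(E(G_t))=r_k(E(G_t))$ for all $t$, so it attains equality. □

We will use the following description of such a minimum both for $W_n$ and for its limit.

**Property 2.1** *Let $W$ be convex on $[0,\infty)$ with $W(0)=0$. Let $B_\pm(k)=kW'_\pm(k)-W(k)$, where $W'_\pm$ are the one-sided derivatives. Minimize $(b+W(k))/k$ over an interval with left end 1. Then $k=1$ is a minimizer if and only if $b\le B_+(1)$. An interior point $k$ is a minimizer if and only if $B_-(k)\le b\le B_+(k)$.*

*Proof.* The one-sided derivatives of the objective are $(B_\pm(k)-b)/k^2$. By convexity, $0\le B_-(k)\le B_+(k)\le B_-(k')$ whenever $0<k<k'$. □

Thus, for interior $k$, the minimum has a linear piece of slope $1/k$ as a function of $b\ge0$ exactly when $W$ has a corner at $k$. The length of the piece is $k\,(W'_+(k)-W'_-(k))$.

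### 2.2 Balanced Loads

An *allocation* divides one unit of mass from each edge between the two ends of that edge. The *load* $\ell(v)$ is the total mass received by $v$. The allocation is *balanced* if no edge gives positive mass to an end whose load is strictly larger than that of the other end [13]. Any allocation that minimizes $\sum_v\ell(v)^2$ is balanced.

Fix a balanced allocation. Let $\mathit{share}(S)\ge0$ be the mass that $S$ receives from the edges leaving it, so that $\sum_{v\in S}\ell(v)=\mathit{in}(S)+\mathit{share}(S)$. Write $x^+=\max\{x,0\}$. For every $y$ and $S$,

$$\sum_{v}(\ell(v)-y)^+-\big(\mathit{in}(S)-y|S|\big)=\sum_{v\notin S}(\ell(v)-y)^++\sum_{v\in S}(y-\ell(v))^++\mathit{share}(S).\tag{1}$$

The right side is non-negative, and it vanishes for $S=\{\ell>y\}$ and for $S=\{\ell\ge y\}$. Therefore

$$\mathit{exc}(H,y):=\max_S\{\mathit{in}(S)-y|S|\}=\sum_v(\ell(v)-y)^+ ,\tag{2}$$

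and $\{\ell>y\}$ is the smallest maximizer. In particular, the loads do not depend on the balanced allocation, and the largest load is $\max_{S\ne\emptyset}\mathit{in}(S)/|S|$. Taking complements in (2) gives

$$\max_A\{k|A|-\mathit{inc}(A)\}=\sum_v(k-\ell(v))^+.\tag{3}$$

Let $C_j$ denote the number of cycles of length at most $j$.

**Lemma 2.2** *For $k\ge1$ and every positive integer $j$,*

$$-k\ \le\ \mathit{def}(H,k)-\sum_v(k-\ell(v))^+\ \le\ k\,(C_j+n/j).$$

*Proof.* For the lower bound, take a maximizer $A$ in (3). Partition $V$ into the singletons of $A$ and, if it is not empty, the set $V-A$.

For the upper bound, take any partition $\mathcal P$, and let $A$ be the union of the parts that induce forests. Each such part $X$ satisfies $k\le k|X|-\mathit{in}(X)$, because $k\ge1$. Hence $k$ times the number of these parts, minus $\mathit{cross}(\mathcal P)$, is at most $k|A|-\mathit{inc}(A)$. Every other part contains a cycle, so there are at most $C_j+n/j$ other parts. □

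## 3 The Limit Function

In this section we pass to the limit in the formula of Lemma 2.1. We first collect the facts that we need about the loads of $G_t$.

### 3.1 Loads in a Random Graph

The following is the continuity statement of [2, Theorem 1], applied to $G(n,t/n)$.

**Theorem 3.1 (Anantharam and Salez)** *For each fixed $t\ge0$ there is a probability measure $\mu_t$ on $[0,\infty)$ with the following property. For every bounded continuous $g$, the loads of $G_t$ satisfy $\frac1n\sum_v g(\ell(v))\to\int g\,d\mu_t$ in probability.*

Consequently, the expected fraction of loads in a closed set $I$ has upper limit at most $\mu_t(I)$. For an open set $I$, its lower limit is at least $\mu_t(I)$. We call the set of vertices of largest load the *top level*.

**Lemma 3.1** *For fixed $t\ge100$, w.h.p. fewer than $e^{-t/50}n$ vertices of $G_t$ lie outside the top level.*

*Proof.* Let $S$ be the top level and $A=V-S$. W.h.p. the average load is between $0.49t$ and $0.51t$. Since $\mathit{share}(S)=0$, we then have

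$$\mathit{in}(S)\ge0.49t|S|,\qquad \mathit{inc}(A)\le0.51t|A|.$$

Consider a fixed set of size $a=\sigma n$, where $0<\sigma\le1/2$. It spans at most $\sigma ta/2$ edges in expectation. Put $\beta=\sigma/0.98$, and note that $\beta e^{1-\beta}\le\sigma^{1/4}$ in this range. By Chernoff's bound, the set spans at least $0.49ta$ edges with probability at most $(\beta e^{1-\beta})^{0.49ta}\le\sigma^{12a}$. There are at most $(e/\sigma)^a$ such sets, and $\sum_{a\le n/2}(e(a/n)^{11})^a=o(1)$. So w.h.p. $|S|>n/2$.

Now consider a fixed set of size $a$, where $e^{-t/50}n\le a\le n/2$. For large $n$ it is incident with at least $0.74ta$ edges in expectation. It is incident with at most $0.51ta$ edges with probability at most $\exp(-0.23^2ta/1.48)\le e^{-0.035ta}$. There are at most $(en/a)^a\le e^{0.03ta}$ such sets. So w.h.p. $A$ is not one of them. □

Let $\rho(t)$ be the supremum of the support of $\mu_t$.

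**Lemma 3.2**

1. *For every $t$, $\rho(t)$ is finite and $\mu_t$ has mean $t/2$.*
2. *The function $\max\{\rho(t),1\}$ is continuous and non-decreasing. Where $\rho(t)>1$, it is strictly increasing and $\mu_t(\{\rho(t)\})>0$.*
3. *For $t\ge100$, $\mu_t(\{\rho(t)\})\ge1-e^{-t/50}$ and $t/2\le\rho(t)\le t/2+te^{-t/50}$.*

*Proof.* Let $\rho_n(t)$ be the largest load of $G_t$. It is the largest density of a subgraph, so it is non-decreasing in $t$. By Lemma 3.1 it is w.h.p. at most $\max\{t,100\}$. Since the average load tends to $t/2$, part 1 follows.

Fix $k>1$ and $T$. The expected number of sets of size $a$ that span at least $ka$ edges of $G_T$ is at most $(C(a/n)^{k-1})^a$, for a constant $C=C(k,T)$. Hence there is $\sigma>0$ such that w.h.p. every non-empty such set has at least $\sigma n$ vertices. On this event, for all $t\le T$, the top level of $G_t$ has at least $\sigma n$ vertices whenever $\rho_n(t)\ge k$. Theorem 3.1 then gives

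$$\max\{\rho_n(t),k\}\to\max\{\rho(t),k\}\quad\text{in probability},$$

and $\mu_t(\{\rho(t)\})\ge\sigma$ if $\rho(t)>k$.

Let $t<t'\le T$. W.h.p. at most $(t'-t)n$ edges are added between these times. They raise the density of a set with at least $\sigma n$ vertices by at most $(t'-t)/\sigma$. So $\max\{\rho,k\}$ is Lipschitz on $[0,T]$.

If $\rho(t)>k$, condition on $G_t$ and let $S$ be its top level. Each missing edge is added with probability at least $(t'-t)/n$, independently of the others. So w.h.p. $S$ gains at least $(t'-t)\sigma|S|/3$ edges, and $\rho(t')>\rho(t)$. Letting $k\downarrow1$ proves part 2.

For $t\ge100$ we have $\rho(t)\ge t/2>1$, so $\rho_n(t)\to\rho(t)$. Lemma 3.1 gives the bound on the atom. Comparing with the mean gives $(1-e^{-t/50})\rho(t)\le t/2$, which proves part 3. □

### 3.2 Integrating Along the Process

**Lemma 3.3** *If $\max\{8k,120\}\le t\le n$, then $\mathbf E\,\mathit{def}(G_t,k)\le6kn\,e^{-t/16}$.*

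*Proof.* There is an optimal partition whose parts are connected. Its value is at most $\sum_X(k-\mathit{cut}(X)/2)$, where the sum omits one largest part. So $\mathit{def}(G_t,k)$ is at most $k$ times the number of connected sets $X$ with $|X|\le n/2$ and $\mathit{cut}(X)<2k$.

A fixed set of size $a\le n/2$ is connected with probability at most $a^{a-2}(t/n)^{a-1}$. Independently of this, its cut is binomial with mean at least $at/2\ge4k$. The cut is thus below $2k$ with probability at most $e^{-at/16}$. The expected number of sets $X$ is therefore at most

$$\frac nt\sum_{a\ge1}\big(et\,e^{-t/16}\big)^a\le6n\,e^{-t/16}.\qquad\square$$

Define a measure $\Lambda$ on $[0,\infty)$ and a convex function $W$ by

$$\Lambda=\int_0^\infty\mu_t\,dt,\qquad W(k)=\int(k-x)^+\,d\Lambda(x).$$

The integral over $t$ is well defined, since each $\int g\,d\mu_t$ in Theorem 3.1 is a pointwise limit of continuous functions of $t$. Informally, $\Lambda(I)$ is the expected time that the load of a vertex spends in $I$ as the edges arrive in order of weight.

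**Lemma 3.4** *For each fixed $k\ge1$, $W(k)$ is finite and $W_n(k)\to W(k)$ in probability and in mean. Moreover, $W(1)=\zeta(3)$ and $k^2\le W(k)\le k^2+O(ke^{-k/50})$.*

*Proof.* For fixed $t$ and $j$, the expectation of $C_j$ in $G_t$ is bounded. Lemma 2.2 and Theorem 3.1 therefore give $\mathit{def}(G_t,k)/n\to\int(k-x)^+d\mu_t$ in probability. These quantities lie in $[0,k]$, so their integrals over any bounded range of $t$ converge in mean. Lemma 3.3 controls the remaining range, both for finite $n$ and in the limit. The value $W(1)=\zeta(3)$ follows from Lemma 2.1 and Frieze's theorem [9].

Since $k^2=\int_0^\infty(k-t/2)^+dt$ and $\mu_t$ has mean $t/2$,

$$W(k)-k^2=\int_0^\infty\Big(\int(x-k)^+d\mu_t(x)-(t/2-k)^+\Big)dt.$$

The integrand is non-negative by Jensen's inequality, and it is at most $\rho(t)-t/2$. Let $k\ge100$. For $t\le k$ the integrand vanishes, because $\rho(t)\le\rho(k)<k$. For $t\ge k$ it is at most $te^{-t/50}$. □

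We can now define the limit function:

$$F_\infty(b)=\min_{k\ge1}\frac{b+W(k)}{k}-\zeta(3).\tag{4}$$

For this $W$, the quantities in Property 2.1 are

$$B_-(k)=\int_{[0,k)}x\,d\Lambda(x),\qquad B_+(k)=\int_{[0,k]}x\,d\Lambda(x).\tag{5}$$

For $k>1$, the budgets at which $k$ is a minimizer in (4) thus form an interval of length $k\,\Lambda(\{k\})$.

**Theorem 3.2** *For $b\ge1$, $\ 0\le F_\infty(b)-\big(2\sqrt b-\zeta(3)\big)\le O\big(e^{-\sqrt b/50}\big)$.*

*Proof.* The lower bound follows from $W(k)\ge k^2$. For the upper bound, take $k=\sqrt b$ in (4). □

## 4 The First Linear Piece

In this section we determine $\Lambda$ near the point 1. The loads above 1 are governed by the *2-core* $H$ of $G_t$, its largest subgraph of minimum degree at least 2.

For $t>1$, define $s>0$ by

$$t=\frac{s}{1-e^{-s}}=s+\frac{s}{e^s-1}.$$

Note that $dt/ds\le1$, and that $dt/ds\to1/2$ as $s\to0$. We use the following standard facts [11, Chapter 2], which hold w.h.p. for fixed $t>1$.

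- The giant component has $(s/t+o(1))n$ vertices and contains a cycle.
- All but $o(n)$ of the other vertices lie in tree components of size $O(\log n)$.
- The 2-core has $(\kappa(t)+o(1))n$ vertices, where $\kappa(t)=1-(1+s)e^{-s}$, and it has $(s(1-e^{-s})/2+o(1))n$ edges.

For $t\le1$ the 2-core has $o(n)$ vertices w.h.p., and we put $\kappa(t)=0$.

Let $X_j$ be the number of paths with $j$ vertices, all of which have degree exactly 2 in $H$. The next lemma says that loads just above 1 require many such paths.

**Lemma 4.1** *Let $0<\eta\le1/12$ and $j=\lfloor1/(6\eta)\rfloor$. Every vertex of load larger than 1 lies in $H$. At most $2X_j+2jC_j$ vertices of $H$ have load at most $1+\eta$.*

*Proof.* The set $\{\ell>1\}$ is the smallest maximizer of $\mathit{in}(S)-|S|$. Each of its vertices therefore has at least two neighbors in it, so the set lies in $H$.

Let $S=\{\ell>1+\eta\}$ and $A=V(H)-S$. From now on, count edges and degrees in $H$. Comparing $S$ with $V(H)$ in (2) gives $\mathit{inc}(A)\le(1+\eta)|A|$. Since $2\,\mathit{inc}(A)=\sum_{v\in A}\deg v+\mathit{cut}(A)$,

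$$\sum_{v\in A}(\deg v-2)+\mathit{cut}(A)\le2\eta|A|.$$

Let $A_2$ be the set of vertices of degree 2 in $A$. Then $|A-A_2|\le2\eta|A|$. Since $d\le3(d-2)$ for $d\ge3$, we also get $\mathit{cut}(A_2)\le6\eta|A|$. The components induced by $A_2$ are paths and cycles. Two edges leave each path, so there are at most $3\eta|A|$ paths.

A path component with $a$ vertices contributes at least $a-j+1$ to $X_j$. A cycle component with $a>j$ vertices contributes $a$. Hence

$$X_j\ge|A|-2\eta|A|-3\eta(j-1)|A|-jC_j\ge|A|/2-jC_j.\qquad\square$$

**Lemma 4.2** *We have $\Lambda([0,1])=2\zeta(3)$, and $\Lambda((1,1+\eta))=\Theta(\eta^3)$ as $\eta\downarrow0$.*

*Proof.* For $t\le1$, Lemma 4.1 gives $\mu_t((1,\infty))=0$. Let $t>1$ and $j\ge2$.

Condition on the presence of a fixed path with $j$ vertices, and expose the graph on the other vertices. With probability $1-o(1)$ the path has no chords, and its edges to vertices outside the giant component lead to distinct trees. Those trees do not belong to $H$. If the path lies in $H$, then so does every edge joining it to the giant component. So the path is counted by $X_j$ only if each end has exactly one edge to the giant component, and each interior vertex has none. These numbers of edges are asymptotically independent Poisson variables of mean $s$. Since $te^{-s}=s/(e^s-1)\le e^{-s/2}$,

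$$\limsup_n\frac{\mathbf EX_j}{n}\le\frac12\,t^{j-1}s^2e^{-js}\le\frac12\,s^2e^{-js/2}.$$

With $\eta$ and $j$ as in Lemma 4.1, Theorem 3.1 now gives

$$\mu_t((1,\infty))\le\kappa(t),\qquad \mu_t([1+\eta,\infty))\ge\kappa(t)-s^2e^{-js/2}.\tag{6}$$

Letting $\eta\to0$ shows that $\mu_t((1,\infty))=\kappa(t)$. Integration by parts gives

$$\Lambda([0,1])=\int_0^\infty(1-\kappa(t))\,dt=\int t\,d\kappa=\int_0^\infty\frac{s^2}{e^s-1}\,ds=2\zeta(3).$$

By (6) and $dt/ds\le1$,

$$\Lambda((1,1+\eta))\le\int_0^\infty s^2e^{-js/2}ds=16/j^3=O(\eta^3).$$

For the lower bound, observe that every $A\subseteq V(H)$ is incident with at least $|A|$ edges of $H$. Since $\{\ell>1\}\subseteq V(H)$, it follows that $\mathit{exc}(G_t,1)\le|E(H)|-|V(H)|$. By (2),

$$\int(x-1)^+d\mu_t\le\frac{s(1-e^{-s})}{2}-\kappa(t)=\frac{s^3}{12}+O(s^4).$$

On the other hand, $\kappa(t)=s^2/2+O(s^3)$. For small $\eta$ and $s\le\eta$, Markov's inequality gives $\mu_t((1,1+\eta))\ge s^2/3$. Integrating over these values of $t$ gives $\Omega(\eta^3)$. □

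**Theorem 4.1** *We have $F_\infty(b)=b$ if and only if $b\le\zeta(3)$. As $\varepsilon\downarrow0$,*

$$F_\infty(\zeta(3)+\varepsilon)=\zeta(3)+\varepsilon-\Theta(\varepsilon^{4/3}).$$

*Proof.* The equality $F_\infty(b)=b$ holds exactly when $k=1$ is a minimizer in (4). By Property 2.1, this means $b\le B_+(1)=\Lambda([0,1])-W(1)=\zeta(3)$.

By (5) and Lemma 4.2, $B_\pm(1+\eta)=\zeta(3)+\Theta(\eta^3)$. So at the budget $\zeta(3)+\varepsilon$ every minimizer is $k=1+\Theta(\varepsilon^{1/3})$. Wherever it exists, the derivative of the concave function $F_\infty$ equals $1/k$. Integrating it gives the estimate. □

## 5 The Other Linear Pieces

By (5), the remaining linear pieces of $F_\infty$ correspond to the atoms of $\Lambda$ in $(1,\infty)$. In this section we show that these atoms are exactly the rational numbers.

### 5.1 Rational Rates

Suppose that two adjacent vertices each have exactly two further edges, all leading to vertices of large load. The two vertices then share five edges, and both have load $5/2$. Longer paths produce every rational load.

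**Lemma 5.1** *If $k>1$ is rational, then $\Lambda(\{k\})>0$.*

*Proof.* Let $q$ be a positive integer for which $qk$ is an integer. Put

$$a_1=\lfloor k\rfloor,\qquad a_i=\lfloor ik\rfloor-\lfloor(i-1)k\rfloor-1\quad(2\le i\le q).$$

These integers are non-negative. Fix $t\ge\max\{100,3k\}$.

For distinct vertices $v_1,\dots,v_q$, let $G'$ be the graph obtained by deleting them from $G_t$. Call the sequence *good* if the edges incident with its vertices are exactly the following:

- the edges of the path $v_1\cdots v_q$;
- for each $i$, $a_i$ edges from $v_i$ to vertices whose load in $G'$ exceeds $k$.

For a good sequence, extend a balanced allocation of $G'$ as follows. Give each edge between $v_i$ and $G'$ entirely to $v_i$. Give the fraction $ik-\lfloor ik\rfloor$ of the edge $v_iv_{i+1}$ to $v_i$, and the rest to $v_{i+1}$. Every $v_i$ receives exactly $k$, and the loads in $G'$ do not change. So the extension is balanced, and the path is a component of the subgraph induced by $\{\ell=k\}$. Each such component arises from at most two sequences.

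The proof of Lemma 3.1 applies unchanged to $G'$. Thus w.h.p. at least $n/2$ of its vertices have load at least $0.49t>k$. A fixed sequence is then good with probability at least

$$(1-o(1))\,(t/n)^{q-1}\prod_{i=1}^q\frac{e^{-t}(t/2)^{a_i}}{a_i!}.$$

There are $(1-o(1))n^q$ sequences, so the expected number of vertices of load $k$ is $\Omega(n)$. The set $\{k\}$ is closed, and hence $\mu_t(\{k\})>0$. This holds for every $t\ge\max\{100,3k\}$. □

### 5.2 Irrational Rates

An individual measure $\mu_t$ can have an irrational atom. Indeed, by Lemma 3.2 every $k>1$ is an atom of some $\mu_t$. We show that an irrational atom cannot persist in time. The reason is that a new edge between vertices whose loads are near an irrational number has an effect that cannot be confined to a few vertices.

For $k>1$ and $0<\varepsilon<1$, define the potential

$$\Phi(H)=\mathit{exc}(H,k-\varepsilon)-\mathit{exc}(H,k+2\varepsilon).$$

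By (2), $0\le\Phi(H)\le3\varepsilon n$.

**Lemma 5.2** *Let $Q$ be a positive integer. Suppose that each of $k,2k,\dots,Qk$ is at distance at least $2Q\varepsilon$ from the integers. Then adding an edge $uv$ to a graph $H$ never decreases $\Phi$. If the loads of $u$ and $v$ lie in $[k-\varepsilon,k+\varepsilon]$, then it increases $\Phi$ by at least $Q\varepsilon$.*

*Proof.* Put $y=k-\varepsilon$, $y'=k+2\varepsilon$ and $H'=H+uv$. Let $S$ attain $\mathit{exc}(H,y)$, and let $S'$ attain $\mathit{exc}(H',y')$. Counting each edge and each vertex separately gives

$$\begin{aligned}
\mathit{in}_{H'}(S\cup S')+\mathit{in}_H(S\cap S')&\ge\mathit{in}_H(S)+\mathit{in}_{H'}(S'),\\
y|S\cup S'|+y'|S\cap S'|&\le y|S|+y'|S'|.
\end{aligned}$$

So $\mathit{exc}(H',y)+\mathit{exc}(H,y')\ge\mathit{exc}(H,y)+\mathit{exc}(H',y')$, which is the first claim.

Now suppose that the loads of $u$ and $v$ in $H$ lie in the stated interval. The maximizer $\{\ell\ge y\}$ contains both vertices, so $\mathit{exc}(H',y)=\mathit{exc}(H,y)+1$. We claim that in $H$ every set $S$ containing $u$ satisfies

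$$\mathit{in}(S)-y'|S|\le\mathit{exc}(H,y')-Q\varepsilon.\tag{7}$$

Let $Z$ be the set of vertices of $S$ whose load equals $\ell(u)$. Each of them contributes at least $\varepsilon$ to the right side of (1), taken at $y'$. This proves (7) if $|Z|\ge Q$.

Suppose that $|Z|<Q$, and consider the total load $\ell(u)|Z|$. An edge inside $Z$ contributes 1 to it. An edge from $Z$ to a vertex of a different load contributes 0 or 1. Every other edge incident with $Z$ leaves $S$, and together these edges contribute at most $\mathit{share}(S)$. Hence $\ell(u)|Z|$ is within $\mathit{share}(S)$ of an integer. It is also within $Q\varepsilon$ of $k|Z|$. The hypothesis gives $\mathit{share}(S)\ge Q\varepsilon$, and (7) again follows from (1).

The hypothesis implies $Q\varepsilon<1$. So (7) gives $\mathit{exc}(H',y')\le\mathit{exc}(H,y')+1-Q\varepsilon$, which proves the second claim. □

**Lemma 5.3** *If $k>1$ is irrational, then $\Lambda(\{k\})=0$.*

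*Proof.* Fix $Q$ and $T$. Since $k$ is irrational, we can choose $\varepsilon>0$ as in Lemma 5.2. Let $N_t$ be the number of vertices of $G_t$ with load in $(k-\varepsilon,k+\varepsilon)$. Given the process up to time $t$, each missing edge arrives at rate $1/(n-t)\ge1/n$. Therefore

$$3\varepsilon n\ \ge\ \mathbf E\,\Phi(G_T)\ \ge\ \frac{Q\varepsilon}{n}\int_0^T\mathbf E\Big[\binom{N_t}{2}-|E(G_t)|\Big]dt .$$

We have $\mathbf E|E(G_t)|\le tn/2$ and $\liminf_n\mathbf EN_t/n\ge\m_t(\{k\})$. Divide by $\varepsilon n$, and apply Jensen's inequality and Fatou's lemma. This gives

$$\int_0^T\mu_t(\{k\})^2\,dt\le6/Q.$$

Since $Q$ and $T$ are arbitrary, $\mu_t(\{k\})=0$ for almost every $t$. □

### 5.3 The Staircase

A *linear piece* is a maximal interval of positive length on which $F_\infty$ is affine.

**Theorem 5.1** *The function $F_\infty$ has the following properties.*

1. *The slopes of its linear pieces are exactly the rational numbers in $(0,1]$.*
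2. *It is continuously differentiable.*
3. *The union of its linear pieces is dense in $[0,\infty)$ and has finite measure.*
4. *Between any two linear pieces, the budgets that lie in no linear piece form a set of positive measure.*

*Proof.* Part 1 follows from (5), Theorem 4.1, and Lemmas 5.1 and 5.3.

By Lemma 5.1, $B_+(k)<B_-(k')$ whenever $1\le k<k'$. So for each $b$ the minimizer $k(b)$ in (4) is unique. The function $k(b)$ is non-decreasing and takes every value in $[1,\infty)$, so it is continuous. Since $1/k(b)$ is a supergradient of $F_\infty$ at $b$, part 2 follows.

On any interval of budgets, $F'_\infty$ is either constant or takes a rational value. In both cases the interval meets a linear piece, so the pieces are dense.

The total length of the pieces after the first is

$$\sum_{k\in\mathbb Q,\,k>1}k\,\Lambda(\{k\})=\int_0^\infty\sum_{k\in\mathbb Q,\,k>1}k\,\mu_t(\{k\})\,dt.$$

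The integrand is always at most $t/2$. By Lemma 3.2, $\rho(t)$ is irrational for all but countably many $t\ge100$. At the times where it is irrational, the integrand is at most $\rho(t)e^{-t/50}\le te^{-t/50}$. So the integral is finite, which proves part 3.

Finally, consider the pieces of slopes $1/k$ and $1/k'$, where $k<k'$. By (5), the budgets between them that lie in no piece have measure $\int_{(k,k')-\mathbb Q}x\,d\Lambda$. By Lemma 3.2, $\rho(t)\in(k,k')$ throughout an interval of times. At all but countably many of these times, $\rho(t)$ is an irrational atom of $\mu_t$. Hence the measure is positive. □

For example, for integer $k$ the matroid union theorem identifies $W_n(k)$ with the weight of the lightest union of $k$ edge-disjoint spanning trees. So $W(2)=4.1704\ldots$ by [10]. Theorem 5.1 then shows that $F_\infty(b)=b/2+0.8831\ldots$ on a whole interval of budgets.

## 6 The Finite Robustness Function

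We now return to $F_n$. We show that $F_\infty$ approximates it simultaneously for all budgets up to $n^2/4$, and then we count its breakpoints.

### 6.1 Uniform Convergence

**Lemma 6.1** *In probability, $\ \sup_{1\le k\le n/2}|W_n(k)/W(k)-1|\to0$.*

*Proof.* On a bounded interval $[1,k_0]$ this follows from Lemma 3.4, because $W_n$ is monotone and $W$ is continuous and at least 1. Since $W(k)\sim k^2$, it remains to compare $W_n(k)$ with $k^2$ for all large $k$ at once.

Fix $0<\delta<1$. There is $t_0=t_0(\delta)$ such that w.h.p.

$$\Big|\mathit{in}(S)-\frac{t|S|^2}{2n}\Big|\le\delta^2tn\qquad\text{in } G_t,\text{ for all } S\subseteq V\text{ and } t_0\le t\le n.\tag{8}$$

Indeed, a deviation of $\delta^2tn/2$ from the mean has probability at most $2e^{-\delta^4tn/6}$. We sum this over all sets and all integers $t\ge t_0-1$, and use monotonicity between consecutive integers.

Assume (8), and consider a partition $\mathcal P$. Let $A$ be the union of its parts of size at most $\delta n$. These parts can be collected into at most $2/\delta$ groups of size at most $2\delta n$. By (8), at most $3\delta tn$ edges lie inside them. Thus

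$$\mathit{cross}(\mathcal P)\ge\mathit{in}(V)-\mathit{in}(V-A)-3\delta tn\ge t|A|/2-5\delta tn,$$

while $|\mathcal P|\le|A|+1/\delta$. Using the partition into singletons for the opposite inequality, we get

$$\Big|\frac{\mathit{def}(G_t,k)}{n}-(k-t/2)^+\Big|\le5\delta t+\frac{k}{\delta n}.\tag{9}$$

For $t<t_0$, the left side of (9) is at most $k$.

For an integer $j\ge15$, put $Y_j=\frac1n\int_{\min\{8j,n\}}^n\mathit{def}(G_t,j)\,dt$. Lemma 3.3 gives $\mathbf EY_j\le96je^{-j/2}$. So $\sum_{j\ge k_0}Y_j\le1$ with a probability that tends to 1 as $k_0\to\infty$, uniformly in $n$.

On this event, integrate (9) up to $\min\{8\lceil k\rceil,n\}$, a point that lies between $2k$ and $16k$. For all $k_0\le k\le n/2$ we obtain

$$|W_n(k)-k^2|\le kt_0+640\,\delta k^2+\frac{16k^2}{\delta n}+1.$$

It remains to choose $\delta$ small, then $k_0$ large, and then $n$ large. □

**Theorem 6.1** *For the complete graph with independent uniform weights and unit costs,*

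$$\sup_{0<b\le n^2/4}\Big|\frac{F_n(b)}{F_\infty(b)}-1\Big|\to0\qquad\text{and}\qquad\sup_{b\ge n^2/4}\Big|\frac{F_n(b)}{2b/n+n/2}-1\Big|\to0$$

*in probability.*

*Proof.* Let $M_n(b)=\min_{1\le k\le n/2}(b+W(k))/k$. By Lemmas 2.1 and 6.1, $(F_n(b)+W_n(1))/M_n(b)\to1$ in probability, uniformly in $b\ge0$. Also $W_n(1)\to\zeta(3)$.

The quantity $(b+W(k))/k$ is at least $b/k+k$. At $k=n/2$ it equals $2b/n+n/2+o(1)$. Since $b/k+k$ decreases up to $k=\sqrt b$ and increases afterwards, we have uniformly

$$M_n(b)=\begin{cases}F_\infty(b)+\zeta(3)+o(1)&\text{for } b\le n^2/4,\\ 2b/n+n/2+o(1)&\text{for } b\ge n^2/4.\end{cases}$$

For $b\ge1$, Theorem 4.1 gives $F_\infty(b)\ge1$. Subtracting $\zeta(3)$ therefore changes the relative error by at most a constant factor.

For $b\le1$ we have $F_\infty(b)=b$. Concavity gives $bF_n(1)\le F_n(b)\le b$, and $F_n(1)\to1$. □

### 6.2 The Number of Breakpoints

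**Theorem 6.2** *For the complete graph with independent uniform weights and unit costs, w.h.p. $F_n$ has $m+O\big((n\log n)^{5/3}\big)$ breakpoints.*

*Proof.* By Property 2.1, the number of breakpoints is within two of the number of corners of $W_n$ in $(1,n/2)$. Almost surely the weights are distinct. Then $W_n$ is a positive combination of the convex functions $\mathit{def}(H_i,\cdot)$, where $H_i$ consists of the $i$ lightest edges and $0\le i\le m$. So its set of corners is the union of theirs.

For a sufficiently large constant $C$, w.h.p. the following hold in $G_t$ for all $C\log n\le t\le n$:

- $0.49t\le\mathit{in}(V)/(n-1)\le0.51t$;
- $\mathit{in}(S)\le0.4t(|S|-1)$ whenever $1\le|S|\le n/2$;
- $\mathit{inc}(A)\ge0.6t|A|$ whenever $|A|\le n/2$.

Indeed, the last two quantities have means at most $0.25t(|S|-1)$ and at least $0.74t|A|$. A fixed set of size $a$ thus violates either bound with probability $e^{-\Omega(ta)}$, even with the constants $0.39$ and $0.61$. We sum over the at most $n^a$ sets of each size and over the integers $t$. Monotonicity covers the times in between.

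These bounds imply $\mathit{in}(S)\le\mathit{in}(V)(|S|-1)/(n-1)$ for every non-empty $S$. For $|S|>n/2$, this follows from the third bound with $A=V-S$. Summing over the parts of a partition gives

$$\mathit{cross}(\mathcal P)\ge\mathit{in}(V)(|\mathcal P|-1)/(n-1).$$

Hence $\mathit{def}(H_i,k)=(k(n-1)-i)^+$ for all $i\ge Cn\log n$. Each of these graphs contributes the single corner $i/(n-1)$, and these corners are distinct.

Now let $i<Cn\log n$. At a corner $k>0$ of $\mathit{def}(H_i,\cdot)$, the optimal partition gains some number $q\ge1$ of parts and some number $p\ge1$ of crossing edges, with $k=p/q$. The pairs $(p,q)$ at different corners are distinct, and the sum of $p+q$ over all corners is at most $i+n$. Any $r$ distinct pairs of positive integers have sum $\Omega(r^{3/2})$. So $H_i$ contributes $O((n\log n)^{2/3})$ corners, and there are $O(n\log n)$ such graphs. □

## 7 Conclusions

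### 7.1 Summary of results

We have determined the limit of the robustness function for minimum spanning trees of the complete graph with uniform weights and unit costs. The limit is encoded by a single measure $\Lambda$, which records how long the load of a vertex stays at each value during the random graph process.

Finite subtrees attached to the dense part of the graph hold their loads at rational values for positive lengths of time. This produces a linear piece at every rational rate. The load of the densest part increases continuously, and this keeps the linear pieces from filling the budget axis. The exponent $4/3$ at the end of the first piece comes from the long paths in the 2-core just after the giant component appears.

### 7.2 Directions for Future Research

Lemma 5.1 shows that each rational rate has a piece of positive length, but we have not determined how this length depends on the denominator of the rate. We also do not know whether the non-atomic part of $\Lambda$ is absolutely continuous. It would be interesting to find the constant, if there is one, in the estimate of Theorem 4.1.

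The special role of the rational numbers comes from the unit costs. For independent costs with a density, we expect the linear pieces to disappear.

Finally, the same question can be asked in the discrete model of [8], where the adversary removes edges. Lemma 2.1 does not apply there, and a different approach seems to be needed.
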